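\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\BS}{\mathcal{B}}
\newcommand{\FS}{\mathcal{F}}
\newcommand{\AS}{\mathcal{A}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\EXC}{\operatorname{EXC}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Ntot}{N^{\mathrm{tot}}}
\newcommand{\ema}[1]{\langle #1\rangle}

\begin{document}

\title{The Cost of Network Latencies in Load Balancing\\with Time-Varying Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much latency and capacity a distributed load balancer must lose when demand moves while information is in transit. We use the fluid model of Balseiro, Mirrokni and Wydrowski, with strictly concave processing rates and network latencies of at most $\tau$. Arrival rates change adversarially at relative speed at most $\gamma$, where $\gamma\tau$ is small. The benchmark is the centralized optimum for the arrival rates of each instant.

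We give an algorithm in which each backend posts a single price. If the curvature of every backend, scaled by the traffic that can reach it, is at most $\kappa$, then the long-run excess over the benchmark is $O(\gamma\tau\kappa)$ per unit of peak demand, on every network and from every initial state. For slow enough demand this is worst-case optimal among all policies whose information travels along the arcs of the network. Distributed gradient descent with a common, linearly stable step-size can lose $\Omega((\gamma\tau)^{2/3}\kappa)$. Without any curvature bound, a second policy with larger messages matches the benchmark once the $n$ backends are faster by a factor $\exp(O(\sqrt{\gamma\tau\log n}))$. This much spare capacity is necessary in the worst case when $1/(\gamma\tau)\le n\le e^{1/(\gamma\tau)}$.
\end{abstract}

\section{Introduction}

A global serving system needs a dynamic load balancer because its demand moves. If arrival rates never changed, the routing problem could be solved once and its solution installed at every frontend. When they do change, each frontend acts on information that has aged in transit. The operator pays for this in latency, or in accelerators held idle as a reserve.

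\citet{bmw} proposed a fluid model of such systems in which network latencies delay both requests and feedback. They introduced Distributed Gradient Descent Load Balancing (DGD-LB) and proved that it is locally stable for small step-sizes. \citet{dlb} describe a deployment and give global guarantees. The ability to follow changing demand is a main argument for these algorithms, yet both analyses keep the arrival rates fixed. In this paper we let the rates move. We ask how well the best distributed policy can follow them, and whether gradient descent is that policy.

\subsection{Main Contributions}

We consider a bipartite network with $n$ backends, strictly concave processing rates, and heterogeneous latencies of at most $\tau$. An adversary changes each arrival rate at relative speed at most $\gamma$, with $\gamma\tau\le1/16$. The \emph{excess} of a policy is the long-run average number of requests in the system, minus the optimal static value for the current arrival rates. A policy is \emph{distributed} if its information travels along the arcs, no faster than requests do. We put no limit on its messages or computation.

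\begin{itemize}
\item \emph{An Optimal Algorithm}: We introduce Delay-Compensated Pricing Load Balancing (DCP-LB), in which each backend posts one price. If the scaled curvature of the backends is at most $\kappa$, its excess is $O(\gamma\tau\kappa)$ per unit of peak demand (Theorem~\ref{thm:main}). The constant is universal. The bound involves no spectral gap, diameter or strong convexity, and the optimal routing need not be unique.

\item \emph{A Matching Lower Bound}: On a ring, and for slow enough demand, every distributed policy can be forced to have excess $\Omega(\gamma\tau\kappa)$ per unit of peak demand (Theorem~\ref{thm:lower}). A controller with instantaneous information has zero excess on the same instances.

\item \emph{Suboptimality of Gradient Descent}: On a ring, and for slow enough demand, DGD-LB can be forced to have excess $\Omega((\gamma\tau)^{2/3}\kappa)$ per unit of peak demand. This holds for every common step-size that is linearly stable (Theorem~\ref{thm:dgd}).

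\item \emph{A Square-Root Law for Spare Capacity}: With no bound on curvature, so that backends may saturate, a speed-up of $\exp(13\sqrt{\gamma\tau\log(n+1)})$ lets a distributed policy match the benchmark on every network. This policy needs larger messages than DCP-LB. A speed-up of $1+\Omega(\sqrt{\gamma\tau\log n})$ is necessary on some networks when $\gamma\tau$ is small and $1/(\gamma\tau)\le n\le e^{1/(\gamma\tau)}$ (Theorem~\ref{thm:headroom}).
\end{itemize}

The following heuristic explains the exponents. Balancing only within $k$ hops leaves a relative imbalance of order $1/k$. Coordinating over $k$ hops takes time $k\tau$, in which demand moves by $\gamma k\tau$. The two errors meet at $\sqrt{\gamma\tau}$, and a smooth cost charges the square of the error. Gradient descent spreads information by diffusion and needs time $k^2\tau$, so its error is $(\gamma\tau)^{1/3}$.

The main obstacle in the upper bound is that the optimal routing can move much faster than the demand, because a small change in arrival rates may shift flow along a long chain of backends. We therefore do not track the optimal routing. We freeze the optimum of the present instant and compare it with the whole discounted past of the algorithm, using an energy stored on the arcs.

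\subsection{Other Related Work}

Besides the two papers above, \citet{zhang} study this model without latencies and with constant rates. A benchmark that re-solves a static problem at the current rates is familiar from \citet{bhz}.

DCP-LB is built from known parts. With equal latencies and constant demand, its inner iteration is the primal-dual method of \citet{cp} with the diagonal step-sizes of \citet{pc}. Storing energy on a delayed link is the idea behind the scattering transformation of \citet{as}. \citet{hatanaka} and \citet{li} use it to obtain delay-independent convergence in static distributed optimization, and our Proposition~\ref{prop:static} is a result of the same kind. Our contribution is the tracking bound and its optimality. Tracking bounds in time-varying optimization, such as those of \citet{ling} and \citet{madden}, are governed by condition numbers, which deteriorate in large networks.

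The gap between diffusive and accelerated information flow is known for static problems \citep{mgs,scaman}, and \citet{okechukwu} proves diffusive lower bounds for balanced allocation on graphs. Our lower bounds for general policies use indistinguishability arguments in the style of \citet{linial}. The policy for saturating backends averages solutions over overlapping regions, as \citet{kmw} do for static linear programs. The regions are a deterministic variant of the decompositions of \citet{ls} and \citet{mpx}. See \citet{bgw} for recent results on distributed load balancing with a fixed set of jobs.

\section{Model}

The network $\mathcal G=(\FS,\BS,\AS)$ has frontends $\FS$, $n\ge2$ backends $\BS$, and arcs $\AS$. The neighborhoods $\BS_i$ of frontend $i$ and $\FS_j$ of backend $j$ are non-empty. Arc $(i,j)$ has latency $\tau_{ij}\in(0,\tau]$. Requests reach frontend $i$ at rate $\lambda_i(t)$. They are split according to a vector $x_i(t)$ in the probability simplex $\Delta_i$ over $\BS_i$, which gives the flows $f_{ij}=\lambda_ix_{ij}$. For $t\ge0$, the inflow $y_j$, the workload $N_j$ and the requests in transit $N_{ij}$ satisfy
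\begin{equation}\label{eq:dyn}
y_j(t)=\sum_{i\in\FS_j}f_{ij}(t-\tau_{ij}),\qquad
\dot N_j=y_j-\ell_j(N_j),\qquad
N_{ij}(t)=\int_{t-\tau_{ij}}^tf_{ij}(s)\,ds.
\end{equation}
The initial workloads and the routing before time zero are arbitrary, and are fixed independently of the demand. We write $\Ntot=\sum_jN_j+\sum_{ij}N_{ij}$. Two assumptions are in force throughout.

\begin{assumption}\label{as:rates}
Each processing rate function $\ell_j:\mathbb R_+\to\mathbb R_+$ is strictly increasing, strictly concave and twice continuously differentiable, with $\ell_j(0)=0$.
\end{assumption}

\begin{assumption}\label{as:demand}
For all $s,t\in\mathbb R$ we have $0<\lambda_i(t)\le\Lambda_i$ and $\lambda_i(t)\le e^{\gamma|t-s|}\lambda_i(s)$. The value $\OPT(\lambda(t))$ defined in \eqref{eq:opt} is bounded in $t$.
\end{assumption}

In particular $|\lambda_i(t)-\lambda_i(s)|\le\gamma\Lambda_i|t-s|$. Let $\Lambda=\sum_i\Lambda_i$ be the peak demand, and let $M_j=\sum_{i\in\FS_j}\Lambda_i$ be the largest flow that can reach backend $j$. From \eqref{eq:dyn}, and because $\Ntot$ grows at rate at most $\Lambda$,
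\begin{equation}\label{eq:facts}
\int_0^TN_{ij}=\tau_{ij}\int_0^Tf_{ij}+O(1),\qquad
\Ntot(T)^2\le\Ntot(0)^2+2\Lambda\int_0^T\Ntot.
\end{equation}

Let $F_j=\ell_j^{-1}$ be the workload needed to sustain a given rate. We set $F_j=\infty$ from $\ell_j(\infty)$ on, and $F_j(y)=F_j'(0)y$ for $y<0$. Then $F_j$ is convex, and $F_j'(\ell_j(N))=1/\ell_j'(N)$.

\begin{defn}
The backends are \emph{$\kappa$-smooth} if each $F_j$ is finite and $F_j''\le K_j:=\kappa/M_j$ on $\mathbb R_+$.
\end{defn}

The constant $\kappa$ is measured in seconds. The curvature $F_j''=-\ell_j''/(\ell_j')^3$ is the one in the stability condition of \citet{bmw}. For their square-root functions $\ell(N)=\sqrt{a+bN}-\sqrt a$ it equals the constant $2/b$.

\paragraph{Routing policies} Let $\dist$ be the shortest-path distance in $\mathcal G$, with arcs undirected and of length $\tau_{ij}$.

\begin{defn}\label{def:dist}
A policy is \emph{distributed} if $x_i(t)$ is a measurable function of $t$ and of the rates $\{\lambda_k(s):k\in\FS,\ s\le t-\dist(i,k)\}$. This function is defined for all demand paths. It may depend on the network, the processing rate functions, the initial state, and the bounds $\gamma$ and $\Lambda_k$.
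\end{defn}

The definition covers DGD-LB and every other protocol that sends messages along the arcs. Randomization does not help: by Jensen's inequality, replacing $x$ with its expectation does not increase the expected workloads.

\subsection{Optimal Static Routing}

For a vector of rates $\lambda\ge0$, the static routing problem is
\begin{equation}\label{eq:opt}
\OPT(\lambda)=\min_{x_i\in\Delta_i}\ \sum_{j}F_j\Big(\sum_{i\in\FS_j}\lambda_ix_{ij}\Big)+\sum_{ij}\tau_{ij}\lambda_ix_{ij}.
\end{equation}
We measure a policy by its excess
\[
\EXC=\limsup_{T\to\infty}\frac1T\int_0^T\big(\Ntot(t)-\OPT(\lambda(t))\big)\,dt.
\]
By Little's Law, dividing the excess by the mean total arrival rate turns it into extra latency per request.

When \eqref{eq:opt} is finite, the optimal loads $y_j^*=\sum_i\lambda_ix_{ij}^*$ are unique. Define the optimal prices and the reduced costs by
\[
p_j^*=F_j'(y_j^*),\qquad r_{ij}=\tau_{ij}+p_j^*-\min_{k\in\BS_i}(\tau_{ik}+p_k^*)\ge0.
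\]
The first-order conditions say that $r_{ij}=0$ whenever $\lambda_ix^*_{ij}>0$. We write $y^*(t)$, $p^*(t)$ and $r(t)$ for these quantities at $\lambda(t)$. Unlike the optimal routing, loads and prices respond mildly to demand. Proofs that are not in the main text appear in the appendix.

\begin{lem}\label{lem:sens}
Optimal loads are non-decreasing in $\lambda$. If the backends are $\kappa$-smooth, then each $p_j^*(t)$ is $\gamma\kappa$-Lipschitz in $t$.
\end{lem}

Let $D_j(y,y')=F_j(y)-F_j(y')-F_j'(y')(y-y')$. The \emph{routing gap}
\[
G(t)=\sum_jD_j\big(y_j(t),y_j^*(t)\big)+\sum_{ij}r_{ij}(t)f_{ij}(t)
\]
charges a policy for misplaced load and for using suboptimal arcs. The next lemma connects it with the objective.

\begin{lem}\label{lem:cost}
Under every policy, $\int_{t_0}^TN_j\le\int_{t_0}^TF_j(y_j)+O(1)$ as $T\to\infty$, for each $t_0\ge0$. Moreover, for almost every $t$,
\begin{equation}\label{eq:identity}
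\sum_jF_j(y_j)+\sum_{ij}\tau_{ij}f_{ij}-\OPT(\lambda(t))=G(t)-\sum_{ij}p_j^*(t)\dot N_{ij}(t).
\end{equation}
\end{lem}

For smooth backends and slow demand, no policy does much better than the benchmark.

\begin{lem}\label{lem:bench}
If the backends are $\kappa$-smooth, then every policy, even a centralized one that knows the future, satisfies
$\liminf_{T\to\infty}\frac1T\int_0^T\big((1+\gamma\kappa)\Ntot(t)-\OPT(\lambda(t))\big)dt\ge0$.
\end{lem}

\section{Delay-Compensated Pricing Load Balancing Algorithm}

DCP-LB has a step-size $\eta>0$ and an averaging rate $\rho>0$. Frontend $i$ maintains a \emph{target} $z_i(t)\in\Delta_i$, and sends the two numbers $\lambda_i(t)$ and $z_{ij}(t)$ to each neighbor $j$. Backend $j$ sends the same \emph{price} $p_j(t)$ to all its neighbors. For $t<0$, targets and prices are arbitrary bounded measurable functions.

For $t\ge0$, a frontend takes one projected gradient step from its targets of one round trip ago:
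\begin{equation}\label{eq:z}
z_i(t)=\Pi_{\Delta_i}\Big(\big(z_{ij}(t-2\tau_{ij})-\eta\,[\tau_{ij}+p_j(t-\tau_{ij})]\big)_{j\in\BS_i}\Big),
\end{equation}
where $\Pi_{\Delta_i}$ is the Euclidean projection. A backend posts the marginal cost $p_j(t)=F_j'(m_j(t))$ of the \emph{anticipated load}
\begin{equation}\label{eq:m}
m_j(t)=\sum_{i\in\FS_j}\lambda_i(t-\tau_{ij})\Big(2z_{ij}(t-\tau_{ij})-z_{ij}(t-3\tau_{ij})-\eta\,[p_j(t)-p_j(t-2\tau_{ij})]\Big).
\end{equation}
Requests are routed by a moving average of the targets:
\begin{equation}\label{eq:x}
x_{ij}(t)=\frac{\ema{\lambda_iz_{ij}}_t}{\ema{\lambda_i}_t},\qquad\text{where}\quad
\ema{u}_t=\rho\int_{-\infty}^te^{-\rho(t-s)}u(s)\,ds.
\end{equation}

Equation \eqref{eq:m} is implicit. It asks the backend to solve $m+cF_j'(m)=c'$ for known numbers $c>0$ and $c'$. The left-hand side is a continuous increasing bijection from $(-\infty,\ell_j(\infty))$ onto $\mathbb R$, so there is exactly one solution. Advancing in steps of length $\min\tau_{ij}$ shows that the algorithm has a unique trajectory, which is bounded on bounded intervals. The algorithm is distributed in the sense of Definition~\ref{def:dist}.

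\subsection{Motivation}

In DGD-LB a backend reports the marginal cost of its current workload. The response takes a round trip to arrive, and meanwhile the backend keeps asking for the same correction. This limits the step that is safe in one round trip to the order of $1/\kappa$.

The last term of \eqref{eq:m} removes the limit. A backend that has raised its price during the last round trip subtracts the flow that the increase will turn away. We shall take $\eta$ of order $1/(\kappa\sqrt{\gamma\tau})$ per round trip. Targets can then fluctuate considerably, and the average in \eqref{eq:x} filters these fluctuations out of the real traffic.

\subsection{Convergence under Constant Demand}

When demand is constant the algorithm needs no tuning, and the backends may saturate.

\begin{prop}\label{prop:static}
Suppose that $\lambda$ is constant. For all $\eta,\rho>0$ and every initial state, DCP-LB satisfies $N_j(t)\to F_j(y_j^*)$ for all $j$, $G(t)\to0$, and $\EXC=0$.
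\end{prop}

\section{Performance under Time-Varying Demand}

From now on we assume that $0<\gamma\tau\le1/16$. The following theorem is our main upper bound.

\begin{thm}\label{thm:main}
There is a universal constant $C$ with the following property. Suppose that the backends are $\kappa$-smooth, and run DCP-LB with
\[
\rho=\sqrt{\gamma/\tau},\qquad\eta=\frac1{64\,\kappa\sqrt{\gamma\tau}}.
\]
Then, for every network, every initial state and every demand satisfying Assumption~\ref{as:demand},
\[
\limsup_{t\to\infty}G(t)\le C\gamma\tau\kappa\Lambda\qquad\text{and}\qquad\EXC\le C\gamma\tau\kappa\Lambda.
\]
\end{thm}

The proof is in Section~\ref{sec:proof}. The topology enters only through the local quantities $M_j$ in the definition of $\kappa$. By running the algorithm with smooth substitutes for the functions $F_j$, we can also treat backends that have a sharp knee or a finite capacity.

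\begin{cor}\label{cor:sub}
\begin{enumerate}
\item Suppose that $1/\ell_j'\le P$ for all $j$ and that every frontend has at most $d$ arcs. Then DCP-LB, run with smoothed versions of the $F_j$, has $\EXC\le(C+1)P\Lambda\sqrt{d\gamma\tau}$.
\item Suppose that each $F_j$ agrees on $[0,\bar y_j]$ with the function $\hat F_j$ of a $\kappa$-smooth backend. Suppose also that $\bar y_j\ge y_j^*(t)$ and $D_j(\bar y_j,y_j^*(t))\ge2C\gamma\tau\kappa\Lambda$ for all $j$ and $t$. Then DCP-LB, run with the $\hat F_j$, has $\EXC\le C\gamma\tau\kappa\Lambda$.
\end{enumerate}
\end{cor}

\subsection{Lower Bounds}\label{sec:lower}

Given a graph $\Gamma$, we build a network as follows. Each vertex has a backend and a \emph{dedicated} frontend that is connected only to this backend. Each edge has a \emph{shared} frontend that is connected to the backends at its two ends. All latencies equal $\tau$ and all peak rates are $\Lambda_i=2$. The \emph{ring} is the network built from a cycle of length $n$, with the same function $\ell$ at every backend. It has $M_j=6$ and $\Lambda=4n$.

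\begin{thm}\label{thm:lower}
Consider a ring with $\ell(\infty)>2$ and $F'(2)\le\sqrt{\tau/\gamma}$, where $n$ is a multiple of $8\lceil(\gamma\tau)^{-1/2}\rceil$. Let $\delta=\sqrt{\gamma\tau}/400$. For every distributed policy there is a demand satisfying Assumption~\ref{as:demand} with
\[
\EXC\ge\frac n6\min\{D(2-\delta,2),\,D(2+\delta,2)\}.
\]
On this demand, routing optimally for the current rates gives $\EXC=0$.
\end{thm}

For a square-root function with $F''=K$ we have $\kappa=6K$, and the bound is a universal constant times $\gamma\tau\kappa\Lambda$. Taking $F'(0)=K$ gives $F'(2)\le\kappa$. Hence, when $\gamma\le\tau/\kappa^2$, \emph{the best worst-case excess per unit of peak demand over $\kappa$-smooth instances is $\Theta(\gamma\tau\kappa)$, and DCP-LB attains it.}

Now take $F'\le P\le\sqrt{\tau/\gamma}$ such that $F'$ equals $P/4$, $P/2$ and $3P/4$ at $2-\delta/2$, $2$ and $2+\delta/2$. The bound is then at least $nP\delta/48$. So the first part of Corollary~\ref{cor:sub} is also tight for bounded $d$.

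Recall that DGD-LB moves $x_i$ with the velocity obtained by projecting $-\eta\big(\tau_{ij}+1/\ell_j'(N_j(t-\tau_{ij}))\big)_j$ onto the tangent cone of $\Delta_i$. It does not attain the optimal rate.

\begin{thm}\label{thm:dgd}
Consider the ring with $n=2\lceil2(\gamma\tau)^{-1/3}\rceil$ and a square-root function with $F''=K$ and $F'(2)\le\sqrt{\tau/\gamma}$. There is a sinusoidal demand satisfying Assumption~\ref{as:demand} on which DGD-LB, with any common step-size $\eta\le1/(K\tau)$ and any initial state, has
\[
\EXC\ge2^{-13}Kn(\gamma\tau)^{2/3}.
\]
\end{thm}

The step-sizes left out of the theorem are linearly unstable already under constant demand. At a balanced interior equilibrium, the mode that alternates around the ring has characteristic equation $s(1+F'(2)s)+2\eta Ke^{-2\tau s}=0$. Its first phase crossover is at a frequency $\theta/(2\tau)$ with $\theta\in(0,\pi/2)$. The loop gain there is $4\eta K\tau\sin\theta/\theta$, which exceeds one when $\eta K\tau>1$.

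\subsection{Saturating Backends}

The margin required in the second part of Corollary~\ref{cor:sub} grows with the network. For general backends we ask instead how much spare capacity makes up for the delay. Under a \emph{speed-up} by a factor $e^h$, the policy's backends process requests at rate $e^h\ell_j(N_j)$, while the benchmark keeps the rates $\ell_j$.

\begin{thm}\label{thm:headroom}
\begin{enumerate}
\item Let $h=13\sqrt{\gamma\tau\log(n+1)}$. On every network there is a distributed policy such that, for every demand satisfying Assumption~\ref{as:demand},
\[
y_j(t)\le e^hy_j^*(t)\qquad\text{for all }j\in\BS\text{ and }t\ge\tau.
\]
With a speed-up of $e^h$, this policy has $\EXC\le0$.
\item There is a universal $c>0$ such that the following holds whenever $\gamma\tau\le c$ and $1/(\gamma\tau)\le n\le e^{1/(\gamma\tau)}$. There is an instance with at most $n$ backends and degrees at most four on which, with any speed-up of at most $1+c\sqrt{\gamma\tau\log n}$, every distributed policy has $\EXC>0$ for some demand satisfying Assumption~\ref{as:demand}. On this demand, $\max_jN_j(t)\ge c\tau\log n$ at arbitrarily large times, although all capacities are at most $3$ and the optimal workloads always sum to less than $\tau$.
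\end{enumerate}
\end{thm}

The policy in the first part covers the frontends by overlapping regions of radius about $\sqrt{\tau\log n/\gamma}$. Each region solves \eqref{eq:opt} for its own, slightly outdated, demand. Each frontend then mixes the plans of the regions that contain it. The proof is in Appendix~\ref{app:headroom}.

\section{Proof of Main Result}\label{sec:proof}

We first show that each node passes on no more energy than it receives, up to errors caused by the demand. We then average these inequalities over the past, and finally pass from targets to real flows.

\subsection{Energy on the Arcs}

Fix a time $t$. Let $x^*$ be optimal for $\lambda(t)$, with loads $y^*$, prices $p^*$ and reduced costs $r$. These stay frozen while a second time variable $s$ runs over $\mathbb R$. Put
\[
\tilde z_{ij}(s)=z_{ij}(s)-x_{ij}^*,\qquad\tilde p_j(s)=p_j(s)-p_j^*,\qquad
w_{ij}(s)=\tilde z_{ij}(s-\tau_{ij})-\eta\tilde p_j(s).
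\]
We use \eqref{eq:m} to define $m_j(s)$ also for $s<0$. In this notation it reads
\begin{equation}\label{eq:mw}
m_j(s)=\sum_{i\in\FS_j}\lambda_i(s-\tau_{ij})\big(z_{ij}(s-\tau_{ij})+w_{ij}(s)-w_{ij}(s-2\tau_{ij})\big).
\end{equation}
Let $m_j^\circ(s)=\sum_i\lambda_i(s-\tau_{ij})x_{ij}^*$ be the inflow under the frozen routing. The energies sent into arc $(i,j)$ by the frontend and by the backend are
\[
A_{ij}(s)=\frac{\lambda_i(s)}{2\eta}\Big(\tilde z_{ij}(s)^2+\big(\tilde z_{ij}(s)-w_{ij}(s-\tau_{ij})\big)^2\Big),\qquad
B_{ij}(s)=\frac{\lambda_i(s-\tau_{ij})}{2\eta}w_{ij}(s)^2.
\]
The next lemma holds for every $\eta>0$ and $\gamma\ge0$, and does not use smoothness.

\begin{lem}\label{lem:energy}
For all $s\ge0$, all frontends $i$ and all backends $j$,
\begin{gather}
\sum_{k\in\BS_i}A_{ik}(s)+\lambda_i(s)\sum_{k\in\BS_i}r_{ik}z_{ik}(s)\le e^{2\gamma\tau}\sum_{k\in\BS_i}B_{ik}(s-\tau_{ik}),\label{eq:front}\\
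\sum_{k\in\FS_j}B_{kj}(s)+\tilde p_j(s)\big(m_j(s)-m_j^\circ(s)\big)+U_j(s)=\sum_{k\in\FS_j}A_{kj}(s-\tau_{kj}),\label{eq:back}
\end{gather}
where $U_j(s)=\frac1{2\eta}\sum_{k\in\FS_j}\lambda_k(s-\tau_{kj})\big(w_{kj}(s)-w_{kj}(s-2\tau_{kj})\big)^2\ge0$.
\end{lem}

\begin{proof}
The vector projected in \eqref{eq:z} has entries $x_{ik}^*+w_{ik}(s-\tau_{ik})-\eta(\tau_{ik}+p_k^*)$. Test the optimality condition of the projection against $x_i^*$. The first-order conditions give $\sum_k(\tau_{ik}+p_k^*)\tilde z_{ik}=\sum_kr_{ik}z_{ik}$, so we obtain
\[
\sum_k\big(\tilde z_{ik}(s)-w_{ik}(s-\tau_{ik})\big)\tilde z_{ik}(s)\le-\eta\sum_kr_{ik}z_{ik}(s).
\]
Now use the identity $2(Z-W)Z=Z^2+(Z-W)^2-W^2$, multiply by $\lambda_i(s)/\eta$, and apply $\lambda_i(s)\le e^{2\gamma\tau}\lambda_i(s-2\tau_{ik})$. This proves \eqref{eq:front}.

For \eqref{eq:back}, let $Z=\tilde z_{kj}(s-\tau_{kj})$, $W=w_{kj}(s)$ and $W'=w_{kj}(s-2\tau_{kj})$. Then $Z-W=\eta\tilde p_j(s)$, and
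\[
Z^2+(Z-W')^2=W^2+2(Z-W)(Z+W-W')+(W-W')^2.
\]
Multiply by $\lambda_k(s-\tau_{kj})/(2\eta)$, sum over $k$, and use \eqref{eq:mw}.
\end{proof}

\subsection{Averaging over the Past}

Let $\epsilon=\sqrt{\gamma\tau}\le1/4$. Our parameters satisfy
\[
\rho\tau=\gamma/\rho=\epsilon,\qquad\epsilon\eta\kappa=1/64,\qquad e^{2(\rho+\gamma)\tau}\le1+8\epsilon.
\]
Take $t\ge\tau$ and write $\ema\cdot$ for $\ema\cdot_t$. The initial data are bounded, and so are $x^*$ and $p^*$, uniformly in $t$. Hence the times $s<0$ contribute $O(e^{-\rho t})$ to every average below, and we omit these vanishing terms. The symbol $\lesssim$ hides a universal constant.

For a function $u\ge0$ and a shift $\sigma\in[0,\tau]$, a change of variables gives
\begin{equation}\label{eq:shift}
\ema{u(\cdot-\sigma)}+\rho\int_{t-\sigma}^tu\le e^{\rho\tau}\ema u.
\end{equation}
Define the finite quantities
\begin{gather*}
\bar A=\sum_{ij}\ema{A_{ij}},\qquad\bar B=\sum_{ij}\ema{B_{ij}},\qquad
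E_A=\sum_{ij}\int_{t-\tau_{ij}}^tA_{ij},\qquad E_B=\sum_{ij}\int_{t-\tau_{ij}}^tB_{ij},\\
\mathcal R=\sum_{ij}r_{ij}\ema{\lambda_iz_{ij}},\qquad
Q=\sum_j\ema{\tilde p_j(m_j-m_j^\circ)},\qquad V=\sum_j\ema{\tilde p_j^2}/K_j,
\end{gather*}
and let $E=E_A+E_B$ be the energy in transit. Averaging Lemma~\ref{lem:energy} and using \eqref{eq:shift}, we get
\[
\bar A+\mathcal R+\rho E_B\le e^{(\rho+2\gamma)\tau}\bar B,\qquad\bar B+Q+\rho E_A\le e^{\rho\tau}\bar A.
\]
Eliminating $\bar A$ yields
\begin{equation}\label{eq:master}
Q+\mathcal R+\rho E\le8\epsilon\bar B.
\end{equation}

We bound $\bar B$ from above and $Q$ from below. For $\bar B$, use $w_{ij}(s)^2\le2\tilde z_{ij}(s-\tau_{ij})^2+2\eta^2\tilde p_j(s)^2$, then \eqref{eq:shift}, and then $\sum_j\tilde z_{ij}^2\le2$. This gives $\bar B\le3\Lambda/\eta+\eta\kappa V$, that is,
\begin{equation}\label{eq:Bbound}
8\epsilon\bar B\le1536\,\epsilon^2\kappa\Lambda+V/8.
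\end{equation}

For $Q$, recall that $F_j$ is convex and that $F_j'$ is $K_j$-Lipschitz on $\mathbb R$. For $s\ge0$ we therefore have
\[
\tilde p_j(m_j-y_j^*)=D_j(m_j,y_j^*)+D_j(y_j^*,m_j)\ge D_j(m_j,y_j^*)+\frac{\tilde p_j^2}{2K_j}.
\]
We also have $\tilde p_j(y_j^*-m_j^\circ)\ge-\tilde p_j^2/(4K_j)-K_j(y_j^*-m_j^\circ)^2$. For $s\le t$, the drift of the demand is bounded by $|y_j^*-m_j^\circ(s)|\le\gamma(t-s+\tau)\sum_i\Lambda_ix_{ij}^*$. Moreover,
\[
\sum_jK_j\Big(\sum_i\Lambda_ix_{ij}^*\Big)^2\le\kappa\Lambda,\qquad
\gamma^2\ema{(t-\cdot+\tau)^2}=\epsilon^2(2+2\epsilon+\epsilon^2)\le3\epsilon^2.
\]
It follows that $Q\ge\sum_j\ema{D_j(m_j,y_j^*)}+V/4-3\epsilon^2\kappa\Lambda$. The term $V/4$ absorbs the term $V/8$ in \eqref{eq:Bbound}. Substituting in \eqref{eq:master} bounds the first four terms below, and \eqref{eq:Bbound} then bounds the fifth:
\begin{equation}\label{eq:key}
\sum_j\ema{D_j(m_j,y_j^*)}+V+\mathcal R+\rho E+\epsilon\bar B\lesssim\epsilon^2\kappa\Lambda.
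\end{equation}

\subsection{From Targets to Flows}

Assumption~\ref{as:demand} gives $(1+\epsilon)^{-1}\le\ema{\lambda_i}_s/\lambda_i(s)\le(1-\epsilon)^{-1}$. By \eqref{eq:x}, for $s\ge0$,
\begin{equation}\label{eq:flow}
\big|f_{ij}(s)-\ema{\lambda_iz_{ij}}_s\big|\le\epsilon\ema{\lambda_iz_{ij}}_s.
\end{equation}
In particular $\sum_{ij}r_{ij}f_{ij}(t)\le2\mathcal R$, which bounds the second part of $G(t)$.

For the first part we compare $y_j(t)$ with $\ema{m_j}$. Let $\hat y_j=\sum_i\ema{\lambda_iz_{ij}}_{t-\tau_{ij}}$. We have $\hat y_j\le M_j$, and $\sum_j\hat y_j\le2\Lambda$ by \eqref{eq:shift}. So \eqref{eq:flow} gives
\begin{equation}\label{eq:e1}
\sum_jK_j\big(y_j(t)-\hat y_j\big)^2\le2\epsilon^2\kappa\Lambda.
\end{equation}
By \eqref{eq:mw},
\[
\ema{m_j}-\hat y_j=\sum_i\big\langle\lambda_i(\cdot-\tau_{ij})\big(w_{ij}(\cdot)-w_{ij}(\cdot-2\tau_{ij})\big)\big\rangle.
\]
Each value $w_{ij}(s)$ with $s\le t-2\tau_{ij}$ appears here twice, with opposite signs. The ratio of its two weights is $e^{2\rho\tau_{ij}}\lambda_i(s+\tau_{ij})/\lambda_i(s-\tau_{ij})$, which lies in $[1,1+8\epsilon]$. Since $\lambda_i(s-\tau_{ij})|w_{ij}(s)|\le\sqrt{2\eta\Lambda_iB_{ij}(s)}$, we get
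\[
|\ema{m_j}-\hat y_j|\le\sum_{i\in\FS_j}\sqrt{2\eta\Lambda_i}\Big(\rho\int_{t-2\tau_{ij}}^t\sqrt{B_{ij}}+8\epsilon\big\langle\sqrt{B_{ij}}\big\rangle\Big).
\]
The definitions give $B_{ij}(s-\tau_{ij})\le2e^{2\gamma\tau}A_{ij}(s)\le3A_{ij}(s)$, so $\sum_{ij}\int_{t-2\tau_{ij}}^tB_{ij}\le3E$. By the Cauchy--Schwarz inequality and \eqref{eq:key},
\begin{equation}\label{eq:e2}
\sum_jK_j\big(\ema{m_j}-\hat y_j\big)^2\lesssim\eta\kappa\big(\epsilon\rho E+\epsilon^2\bar B\big)\lesssim\rho E+\epsilon\bar B\lesssim\epsilon^2\kappa\Lambda.
\end{equation}

The function $g=D_j(\cdot,y_j^*)$ is non-negative and convex, with a $K_j$-Lipschitz derivative. Hence $(g')^2\le2K_jg$, and so $g(m+e)\le2g(m)+K_je^2$ for all real $m$ and $e$. With Jensen's inequality,
\[
D_j(y_j(t),y_j^*)\le2\ema{D_j(m_j,y_j^*)}+K_j\big(y_j(t)-\ema{m_j}\big)^2.
\]
Summing over $j$ and using \eqref{eq:key}, \eqref{eq:e1} and \eqref{eq:e2} proves that $\limsup_tG(t)\lesssim\gamma\tau\kappa\Lambda$.

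It remains to integrate \eqref{eq:identity}. We integrate its last term by parts, and use $|\dot p_j^*|\le\gamma\kappa$ from Lemma~\ref{lem:sens} together with $\sum_{ij}N_{ij}\le\tau\Lambda$. This gives
\begin{equation}\label{eq:staticcost}
\limsup_{T\to\infty}\frac1T\int_0^T\Big(\sum_jF_j(y_j)+\sum_{ij}\tau_{ij}f_{ij}-\OPT(\lambda(t))\Big)dt\le\limsup_{t\to\infty}G(t)+\gamma\tau\kappa\Lambda\le C\gamma\tau\kappa\Lambda
\end{equation}
for a universal $C$. By Lemma~\ref{lem:cost} and \eqref{eq:facts}, the left-hand side is at least $\EXC$. This proves Theorem~\ref{thm:main}.\qed

\section{Conclusions}

For slowly varying demand, we have determined up to constants the worst-case cost of network latencies. The excess latency is of order $\gamma\tau\kappa$ for smooth backends. For general backends, the spare capacity needed to match the benchmark is of order $\sqrt{\gamma\tau\log n}$, in the range of $n$ given in Theorem~\ref{thm:headroom}. One price per backend attains the first rate, while gradient descent with a common stable step-size does not.

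Several questions remain. Our lower bounds use sparse networks of large diameter, and the cost can be smaller when all nodes are a few hops apart. We do not know whether a policy with one price per backend attains the bound of Theorem~\ref{thm:headroom}. The tuning in Theorem~\ref{thm:main} needs upper bounds on $\gamma$, $\tau$ and $\kappa$. DCP-LB also relies on each backend's model $F_j$ and does not use measured workloads, so a version that corrects model errors would be valuable. Finally, we have not optimized the constants or tested the algorithm numerically.

\appendix

\section{Proofs of the Lower Bounds on the Ring}\label{app:ring}

We use the networks of Section~\ref{sec:lower}. Shared frontends always have rate $1$. The dedicated frontend at vertex $j$ has rate $1+u_j(t)$, with $|u_j|\le1/2$ and $|\dot u_j|\le\gamma/2$. Such rates obey the bounds on $\lambda_i$ in Assumption~\ref{as:demand}. Because all latencies are equal,
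\begin{equation}\label{eq:conserve}
\sum_jy_j(t)=\sum_i\lambda_i(t-\tau).
\end{equation}

\begin{lem}\label{lem:blind}
Suppose that two such demands agree up to time $t_0$, and agree at all times at the vertices within $k$ edges of $j$. Under a distributed policy, they produce the same inflow $y_j(t)$ for $t\le t_0+2k\tau$.
\end{lem}

\begin{proof}
By \eqref{eq:dyn} and the triangle inequality, $y_j(t)$ depends on $\lambda_i(s)$ only for $s\le t-\dist(i,j)$. Every frontend at which the demands differ is at distance more than $2k\tau$ from $j$.
\end{proof}

On the ring, let $x_j\in[0,1]$ be the fraction that the frontend between $j$ and $j+1$ sends to $j+1$. With $(\nabla x)_j=x_j-x_{j-1}$ we have
\begin{equation}\label{eq:ring}
y_j(t+\tau)=2+u_j(t)-(\nabla x(t))_j.
\end{equation}
Call a demand \emph{balanced} if at every time $u=\nabla x$ for some $x\in[0,1]^n$. For such a demand all optimal loads equal $2$, and routing optimally for the current rates gives $\EXC=0$. Put $\mu_j=\ell(N_j)-2$, $p^*=F'(2)$ and $\mathcal D_j=D(\ell(N_j),2)$, so that
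\begin{equation}\label{eq:Nexp}
N_j-F(2)=p^*\mu_j+\mathcal D_j.
\end{equation}
For a balanced demand, \eqref{eq:conserve} gives $\sum_j\mu_j=-\sum_j\dot N_j$, and the number of requests in transit is the same as in the benchmark. We may assume that $\EXC<\infty$. Then $\Ntot(T)=O(\sqrt T)$ by \eqref{eq:facts}, and therefore
\begin{equation}\label{eq:excD}
\EXC=\limsup_{T\to\infty}\frac1T\int_0^T\sum_j\mathcal D_j.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $k=\lceil(\gamma\tau)^{-1/2}\rceil\ge4$, $W=k\tau$ and $\alpha=1/(4k)$. Then $W\ge p^*$ and $\alpha\ge80\delta$. We set $u=0$ for $t\le0$, and build the demand one episode of length $3W$ at a time. Within an episode we measure time from its start.

Let $\phi(t)$ rise linearly from $0$ to $\alpha$ on $[0,W/2]$, stay at $\alpha$ until $2W$, and fall linearly to $0$ at $3W$. Its slope is at most $1/(2k^2\tau)\le\gamma/2$ in absolute value. Let $\sigma\in\{-1,1\}^n$ consist of alternating blocks of length $4k$, in one of its $8k$ rotations, and set $u_j=\phi\sigma_j$. The partial sums of $u$ range over an interval of length at most $4k\alpha=1$, so this demand is balanced.

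To choose the rotation, let $\psi(t)=\sin^2(\pi t/W)$ and
\[
I_j=\int_W^{2W}\psi(t)\,(y_j(t)-2)\,dt.
\]
Let $I_j'$ be the value that $I_j$ would take if, after the same past, we used $u_j=\phi$ at every vertex. By \eqref{eq:conserve}, $\sum_jI_j'=n\alpha W/2$. Call $j$ \emph{covered} if $\sigma=1$ at all vertices within $k$ edges of $j$. A covered vertex has $I_j=I_j'$ by Lemma~\ref{lem:blind}. Each vertex is covered in exactly a quarter of the rotations. So for some rotation the sum of $I_j$ over the covered vertices is at least $n\alpha W/8$. We use this rotation, and obtain
\begin{equation}\label{eq:Isum}
\sum_j|I_j|\ge10\,n\delta W.
\end{equation}

Since $y_j-2=\mu_j+\dot N_j$, integration by parts and \eqref{eq:Nexp} give
\[
|I_j|=\Big|\int_W^{2W}\psi\mu_j-\dot\psi\,(p^*\mu_j+\mathcal D_j)\Big|\le\int_W^{2W}\Big(5|\mu_j|+\frac{4\mathcal D_j}W\Big),
\]
where we used $|\dot\psi|\le\pi/W$ and $p^*\le W$. Let $D_0>0$ be the minimum in the statement of the theorem. By convexity, $|\mu_j|\le\delta+\delta\mathcal D_j/D_0$. Also $D_0\le D(2-\delta,2)\le p^*\delta\le W\delta$. Hence
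\[
|I_j|\le5\delta W+\frac{9\delta}{D_0}\int_W^{2W}\mathcal D_j.
\]
With \eqref{eq:Isum}, the integral of $\sum_j\mathcal D_j$ over each episode is at least $5nWD_0/9$. Dividing by $3W$ and using \eqref{eq:excD} proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:dgd}}

Let $\alpha=\sin(\pi/n)$ and $\nu=\gamma/(2\alpha)$. We have $4\le n(\gamma\tau)^{1/3}\le5$ and $3/n\le\alpha\le\pi/n$. Therefore
\begin{equation}\label{eq:alpha}
\gamma\tau/8\le\alpha^3\le\gamma\tau/2,\qquad\nu p^*\le(\gamma\tau)^{1/6}\le1.
\end{equation}
Take $u(t)=\phi(t)\sigma$ with $\phi(t)=\alpha\sin\nu t$ and $\sigma_j=\cos(2\pi j/n)$. Note that $\|\sigma\|^2=n/2$. The vector $\xi=\nabla^\top\sigma/(4\alpha^2)$ satisfies $\nabla\xi=\sigma$ and $|\xi_j|\le1/(2\alpha)$. The routing $\frac12\mathbf 1+\phi\xi$ shows that the demand is balanced.

Under DGD-LB, $\dot x(t)$ equals $\frac{\eta K}2\nabla^\top\mu(t-\tau)$, except that a coordinate stops when it would leave $[0,1]$. Hence $\|\dot x(t)\|\le\eta K\|\mu(t-\tau)\|$. Also, for the path $\zeta(t)=\frac12\mathbf 1-\alpha\cos(\nu t)\,\xi$, which stays in $[0,1]^n$,
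\begin{equation}\label{eq:vi}
\dot x(t)^\top\big(x(t)-\zeta(t)\big)\le\frac{\eta K}2\,\mu(t-\tau)^\top\nabla\big(x(t)-\zeta(t)\big).
\end{equation}
Write $\avg$ for the average over $[0,T]$, and omit terms that vanish as $T\to\infty$. Let $\delta=\alpha/32$, and suppose for a contradiction that $\limsup_T\avg\|\mu\|^2\le n\delta^2$. We average both sides of \eqref{eq:vi}.

\paragraph{Left-hand side} Integrating by parts, its average is
\[
\avg\,x^\top\dot\zeta=\frac\nu{4\alpha^2}\avg\big[\phi\,\sigma^\top\nabla x\big].
\]
By \eqref{eq:ring}, $\nabla x(t)=\phi(t)\sigma-\mu(t+\tau)-\dot N(t+\tau)$. In the last average, the first term contributes $n\alpha^2/4$ and the second at least $-n\alpha\delta$. For the third we integrate by parts and use \eqref{eq:Nexp}. It contributes at least $-n\alpha\nu(p^*\delta+K\delta^2/2)\ge-2n\alpha\delta$, because $K\le p^*$ and $\nu p^*\le1$. So the average of the left-hand side is at least $5n\nu/128$.

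\paragraph{Right-hand side} Using \eqref{eq:ring} at time $t-2\tau$,
\[
\nabla\big(x(t)-\zeta(t)\big)=\big(\phi(t-2\tau)+\alpha\cos\nu t\big)\sigma-(\mu+\dot N)(t-\tau)+\nabla\big(x(t)-x(t-2\tau)\big).
\]
Take the inner product with $\mu(t-\tau)$ and average. The first term gives at most $2n\alpha\delta$. The second gives at most zero, because $\mu^\top\dot N$ is the derivative of the non-negative function $\sum_j\int_{F(2)}^{N_j}(\ell-2)$. The third gives at most $4\tau\eta Kn\delta^2\le4n\delta^2$, because $\|\nabla\|\le2$. So the average of the right-hand side is at most
\[
\frac n{2\tau}(2\alpha\delta+4\delta^2)=\frac{17n\alpha^2}{512\,\tau}.
\]

Comparing the two sides gives $\nu\tau<\alpha^2$, that is, $\gamma\tau<2\alpha^3$. This contradicts \eqref{eq:alpha}. Since $\mathcal D_j=K\mu_j^2/2$, equation \eqref{eq:excD} now gives $\EXC\ge Kn\delta^2/2\ge2^{-13}Kn(\gamma\tau)^{2/3}$.\qed

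\section{Proof of Theorem~\ref{thm:headroom}}\label{app:headroom}

\subsection{Sufficiency}

We begin with the regions.

\begin{lem}\label{lem:regions}
Let $\beta>0$ and $R=\tau+\log(n+1)/\beta$. There are weights $\omega_S\ge0$ on non-empty sets $S\subseteq\FS$ of diameter at most $2R$ such that
\[
\sum_{S\ni i}\omega_S=1\quad\text{for all }i\in\FS,\qquad\sum_{S:\,S\cap\FS_j\ne\emptyset}\omega_S\le e^{4\beta\tau}\quad\text{for all }j\in\BS.
\]
\end{lem}

\begin{proof}
For $v\in\BS$ let $\varphi_v(i)=(e^{\beta(R-\dist(i,v))}-1)^+$, and let $Z(i)=\sum_v\varphi_v(i)$. A backend adjacent to $i$ shows that $Z(i)\ge n$. Put $\pi_v(i)=\varphi_v(i)/Z(i)$. Let $\omega_S$ be the sum over $v$ of the measure of the thresholds $\theta>0$ for which $\{i:\pi_v(i)>\theta\}=S$. Such a set lies within distance $R$ of $v$. The first sum in the lemma equals $\sum_v\pi_v(i)=1$, and the second equals $\sum_v\max_{i\in\FS_j}\pi_v(i)$.

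Let $i_0$ minimize $Z$ over $\FS_j$. Every $i\in\FS_j$ is within $2\tau$ of $i_0$, so $\varphi_v(i)+1\le e^{2\beta\tau}(\varphi_v(i_0)+1)$. The second sum is thus at most
\[
e^{2\beta\tau}+n(e^{2\beta\tau}-1)/Z(i_0)\le2e^{2\beta\tau}-1\le e^{4\beta\tau}.\qedhere
\]
\end{proof}

\paragraph{The policy} Take $\beta=\sqrt{\gamma\log(n+1)/\tau}$, $L=\sqrt{\tau/\gamma}$ and $H=2R+L+\tau$. Then
\begin{equation}\label{eq:h}
2\gamma H+\tau/L+4\beta\tau=8\sqrt{\gamma\tau\log(n+1)}+3\sqrt{\gamma\tau}+6\gamma\tau\le h.
\end{equation}
For a region $S$ and a time $s$, consider the demand that equals $e^{-\gamma H}\lambda_i(s)$ on $S$ and zero elsewhere. Let $x^{S,s}$ be its optimal routing of least Euclidean norm, and let $y^{S,s}$ be the resulting loads. For $s\in[t-H,t]$ this demand is at most $\lambda(t)$, so Lemma~\ref{lem:sens} gives $y^{S,s}\le y^*(t)$. Define
\[
x_i(t)=\frac1L\int_{t-2R-L}^{t-2R}\sum_{S\ni i}\omega_S\,x_i^{S,s}\,ds.
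\]
This is a probability vector. The policy is distributed because regions have diameter at most $2R$.

\paragraph{Loads} The vector $x_i(t-\tau_{ij})$ uses plans with $s\in[t-H,t-2R]$, and for these plans $\lambda_i(t-\tau_{ij})\le e^{\gamma H}\lambda_i(s)$. Summing over $i\in\FS_j$ and using \eqref{eq:h},
\begin{equation}\label{eq:mix}
e^{-h}y_j(t)\le\frac{e^{-4\beta\tau}}{L+\tau}\int_{t-H}^{t-2R}\sum_{S:\,S\cap\FS_j\ne\emptyset}\omega_S\,y_j^{S,s}\,ds\qquad(t\ge\tau).
\end{equation}
The weights on the right have total mass at most one. This proves that $y_j(t)\le e^hy_j^*(t)$.

\paragraph{Excess} Let $\Phi(s)=\sum_S\omega_S\sum_jF_j(y_j^{S,s})$, which is bounded in $s$. With the speed-up, the inverse processing rate is $F_j(e^{-h}\,\cdot)$. Apply Lemma~\ref{lem:cost} to it, and apply Jensen's inequality to \eqref{eq:mix}, using $F_j(0)=0$. We obtain
\begin{equation}\label{eq:serve}
\int_0^T\sum_jN_j\le\int_0^T\Phi+O(1).
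\end{equation}

Now fix $t$, a routing $x^*$ that is optimal for $\lambda(t)$, and $s\in[t-H,t]$. Let $Y_j^S=\sum_{i\in S}\lambda_i(t)x_{ij}^*$ and $\hat p_j=F_j'(y_j^{S,s})>0$. For $i\in S$, the vector $x_i^{S,s}$ minimizes $\sum_j(\tau_{ij}+\hat p_j)x_{ij}$ over $\Delta_i$. Also $\sum_{i\in S}\lambda_i(t)x_{ij}^{S,s}\ge y_j^{S,s}$. Therefore
\[
\sum_{i\in S}\sum_j\lambda_i(t)\tau_{ij}\big(x_{ij}^{S,s}-x_{ij}^*\big)\le\sum_j\hat p_j\big(Y_j^S-y_j^{S,s}\big)\le\sum_j\big(F_j(Y_j^S)-F_j(y_j^{S,s})\big).
\]
We have $Y_j^S\le y_j^*(t)$ and $\sum_S\omega_SY_j^S=y_j^*(t)$. Since $F_j(y)/y$ is increasing, it follows that $\sum_S\omega_SF_j(Y_j^S)\le F_j(y_j^*(t))$. Sum the last display with weights $\omega_S$ and average over $s$ to get
\[
\frac1L\int_{t-2R-L}^{t-2R}\Phi(s)\,ds+\sum_{ij}\tau_{ij}f_{ij}(t)\le\OPT(\lambda(t)).
\]
Integrating over $t$ and using \eqref{eq:serve} and \eqref{eq:facts} gives $\EXC\le0$.\qed

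\subsection{Necessity}

We write $\partial J$ for the set of edges that leave a vertex set $J$. There is a constant $a_0\in(0,1]$ such that, for every large even $m$, some cubic graph on $m$ vertices has $|\partial U|\ge a_0|U|$ whenever $|U|\le m/2$ \citep{bollobas}. Let $m$ be the least even integer with $m\ge96n^{1/8}$, and set
\[
q=\Big\lceil\frac2{\sqrt{\gamma\tau\log n}}\Big\rceil,\qquad\alpha=\frac{a_0}{20q},\qquad W=\frac{4\alpha}\gamma,\qquad k=\Big\lceil\frac{2W}\tau\Big\rceil.
\]
Replace each edge of the cubic graph by a path of $q$ edges. The resulting graph $\Gamma$ has $n'\in[mq,3mq/2]$ vertices. We use the network built from $\Gamma$, with demands as in Appendix~\ref{app:ring}.

The assumptions on $n$ give $q\le3/\sqrt{\gamma\tau\log n}\le3\sqrt n$, and so $\alpha\ge(a_0/60)\sqrt{\gamma\tau\log n}$. For small enough $c$, it follows that $m$ is large, $n'\le n$ and $W\ge\tau$.

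\paragraph{Balls are small} At most $3\cdot2^{\lceil r/q\rceil}$ vertices are at distance $r$ from a given vertex. So a ball of radius $k$ has at most $12q2^{k/q}$ vertices. Since $k/q\le12\alpha/(q\gamma\tau)\le0.15\log n$, this number is at most $12qn^{1/8}\le n'/8$.

\paragraph{The graph expands} Let $J$ be a vertex set, and let $U$ be the set of vertices of the cubic graph that lie in $J$. Then $|\partial U|\le|\partial J|$. A path that meets $J$ either contains an edge of $\partial J$ or has both ends in $U$. Hence $|J|\le2q(\frac32|U|+|\partial J|)$, and the same holds for the complements of $J$ and $U$. Using whichever of $U$ and its complement is smaller, we get
\[
\min\{|J|,n'-|J|\}\le5q|\partial J|/a_0=|\partial J|/(4\alpha).
\]

\paragraph{A surge on one ball is feasible} Give backend $j$ the capacity $b_j=1+\deg_\Gamma(j)/2\le5/2$. Suppose that $u_j\le\alpha$ on a ball of radius $k$, and that $u_j=-\alpha$ elsewhere. The frontends whose neighbors all lie in $J$ have total rate
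\[
\sum_{j\in J}(b_j+u_j)-\frac{|\partial J|}2\le\sum_{j\in J}\Big(b_j-\frac\alpha2\Big).
\]
For $|J|\le n'/2$ the inequality follows from expansion. For larger $J$ it follows from $\sum_{j\in J}u_j\le\alpha n'/4-\alpha|J|$. By the max-flow min-cut theorem, some routing has all loads at most $b_j-\alpha/2$.

Take $\ell_j(N)=b_j(1-e^{-N/\theta})$. As latencies are equal, the optimal workloads sum to at most $n'\theta\log(5/\alpha)$. We choose $\theta>0$ so that this is less than $\min\{\tau,\alpha^2W/96\}$.

\paragraph{The adversary} Set $u_j=-\alpha$ for $t\le0$, and use episodes of length $4W$. In an episode, let $\phi$ rise linearly from $-\alpha$ to $\alpha$ on $[0,W]$, stay there until $3W$, and fall linearly to $-\alpha$ at $4W$.

If we used $u_j=\phi$ at every vertex, then by \eqref{eq:conserve} some backend $v$ would have
\[
\int_{2W}^{3W}(y_v-b_v)\ge\alpha W.
\]
We instead use $u_j=\phi$ on the ball of radius $k$ around $v$, and $u_j=-\alpha$ elsewhere. By Lemma~\ref{lem:blind}, the inflow to $v$ during the episode is unchanged. This demand satisfies Assumption~\ref{as:demand} by the previous step.

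With a speed-up of at most $1+\alpha/5$, backend $v$ works at rate at most $b_v+\alpha/2\le3$. Hence
\[
N_v(3W)\ge\frac{\alpha W}2=\frac{2\alpha^2}\gamma\ge\frac{a_0^2}{1800}\,\tau\log n,\qquad\int_{3W}^{4W}N_v\ge\frac{\alpha^2W^2}{24}.
\]
This happens in every episode, so the long-run average of $\sum_jN_j$ is at least $\alpha^2W/96$. The average number of requests in transit is the same as in the benchmark. By the choice of $\theta$, we conclude that $\EXC>0$. Taking $c\le a_0^2/1800$ completes the proof.\qed

\section{Proofs of the Remaining Results}

\subsection{Proof of Lemma~\ref{lem:sens}}

Let $(y,p)$ and $(y',p')$ be the optimal loads and prices for demands $\lambda$ and $\lambda'$ of finite value. For $\theta\ge0$, let $J=\{j:p_j-p_j'>\theta\}$. Let $I$ be the set of frontends that send flow to $J$ under $\lambda$. If $i$ sends flow to $j\in J$ and $k\in\BS_i\setminus J$, then
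\[
\tau_{ij}+p_j'<\tau_{ij}+p_j-\theta\le\tau_{ik}+p_k-\theta\le\tau_{ik}+p_k'.
\]
So under $\lambda'$ the frontends in $I$ send all their flow to $J$. It follows that
\[
\sum_{j\in J}(y_j-y_j')\le\sum_{i\in I}(\lambda_i-\lambda_i').
\]

If $\lambda\le\lambda'$, take $\theta=0$. Every term on the left is positive, so $J$ is empty. By strict convexity, $y\le y'$.

If the backends are $\kappa$-smooth and $|\lambda_i-\lambda_i'|\le\delta\Lambda_i$ for all $i$, take $\theta=\kappa\delta$. Every term on the left exceeds $\delta M_j$, while the right-hand side is at most $\delta\sum_{j\in J}M_j$. So $J$ is again empty. Exchanging $\lambda$ and $\lambda'$, and taking $\delta=\gamma|t-s|$, proves the Lipschitz bound.\qed

\subsection{Proof of Lemma~\ref{lem:cost}}

Convexity of $F_j$ at $\ell_j(N_j)$ gives $F_j(y_j)\ge N_j+\dot N_j/\ell_j'(N_j)$. The last term is the derivative of $\int_0^{N_j}dN/\ell_j'(N)\ge0$. This proves the first claim.

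The first-order conditions give, for any flows with $\sum_jf_{ij}=\lambda_i$,
\begin{equation}\label{eq:dual}
\sum_j\Big(F_j(y_j^*)+p_j^*\Big(\sum_if_{ij}-y_j^*\Big)\Big)+\sum_{ij}\tau_{ij}f_{ij}=\OPT(\lambda)+\sum_{ij}r_{ij}f_{ij}.
\end{equation}
Substituting $\sum_if_{ij}=y_j+\sum_i\dot N_{ij}$ yields \eqref{eq:identity}.\qed

\subsection{Proof of Lemma~\ref{lem:bench}}

Let $X_j=N_j+\sum_iN_{ij}$, so that $\ell_j(N_j)=\sum_if_{ij}-\dot X_j$. By convexity, $N_j\ge F_j(y_j^*)+p_j^*(\ell_j(N_j)-y_j^*)$. With \eqref{eq:dual}, this gives
\[
\sum_jN_j+\sum_{ij}\tau_{ij}f_{ij}\ge\OPT(\lambda(t))-\sum_jp_j^*\dot X_j.
\]
Let $I=\int_0^T\Ntot$. Integrating by parts and using Lemma~\ref{lem:sens} and \eqref{eq:facts},
\[
(1+\gamma\kappa)I+O(1+\sqrt I)\ge\int_0^T\OPT(\lambda(t))\,dt.
\]
If $I$ is at least the right-hand side, there is nothing to prove. Otherwise $I=O(T)$, and the error term is $O(\sqrt T)$.\qed

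\subsection{Proof of Proposition~\ref{prop:static}}

Here $\gamma=0$ and $m_j^\circ=y_j^*$, and we can use the same optimum at all times. By Lemma~\ref{lem:energy}, the energy $E(t)=\sum_{ij}\int_{t-\tau_{ij}}^t(A_{ij}+B_{ij})\ge0$ satisfies, almost everywhere,
\[
\dot E\le-\sum_{ij}\lambda_ir_{ij}z_{ij}-\sum_j\tilde p_j(m_j-y_j^*)-\sum_jU_j.
\]
All the summands are non-negative, so each is integrable on $[0,\infty)$. Their moving averages therefore tend to zero. The first sum gives $\sum_{ij}r_{ij}f_{ij}(t)\to0$. The third, with \eqref{eq:mw} and Jensen's inequality, gives $y_j(t)-\ema{m_j}_t\to0$.

The derivative $F_j'$ is strictly increasing on $[0,\ell_j(\infty))$. So for each $\delta>0$ there is a constant $C_\delta$ with
\[
(m_j-y_j^*)^+\le\delta+C_\delta\,\tilde p_j(m_j-y_j^*)
\]
at all non-negative times. Hence $\limsup_ty_j(t)\le y_j^*$. If $y_j^*>0$, the same argument applies to the negative part. If $y_j^*=0$, we use $y_j\ge0$. Thus $y_j(t)\to y_j^*$ and $G(t)\to0$.

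Since $\ell_j$ is strictly increasing and $y_j^*<\ell_j(\infty)$, equation \eqref{eq:dyn} gives $N_j(t)\to F_j(y_j^*)$. Finally, the last term of \eqref{eq:identity} has a bounded integral because $p^*$ is constant. So $\EXC=0$.\qed

\subsection{Proof of Corollary~\ref{cor:sub}}

DCP-LB does not use the actual workloads. So when it is run with $\kappa$-smooth functions $\hat F_j$, the bound on $G$ and the bound \eqref{eq:staticcost} hold with $\hat F_j$ in place of $F_j$.

\paragraph{Part 1} Let $\delta_j=M_j\sqrt{\gamma\tau/d}$ and, for $y\ge0$,
\[
\hat F_j(y)=\frac1{\delta_j}\int_0^{\delta_j}\big(F_j(y+u)-F_j(u)\big)\,du.
\]
Its inverse satisfies Assumption~\ref{as:rates}. We have $F_j\le\hat F_j\le F_j+P\delta_j$ and $\hat F_j''\le P/\delta_j$. So these functions are $\kappa$-smooth with $\kappa=P\sqrt{d/(\gamma\tau)}$. Replacing $F_j$ by $\hat F_j$ raises $\OPT$ by at most $P\sum_j\delta_j\le P\Lambda\sqrt{d\gamma\tau}$. The claim follows from \eqref{eq:staticcost} and Lemma~\ref{lem:cost}.

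\paragraph{Part 2} By the first-order conditions, the two static problems have the same optimal loads and the same value. The bound on $G$ forces $y_j(t)<\bar y_j$ for all $j$ and all large $t$, and then $F_j(y_j)=\hat F_j(y_j)$. The claim again follows from \eqref{eq:staticcost} and Lemma~\ref{lem:cost}.\qed

\end{document}
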